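\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Convergence of Continuous Policy and Value Iteration for Relaxed Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feng and Wang that their continuous policy-value iteration improves the value and converges to the optimal relaxed control, exponentially fast under a monotonicity condition. Improvement and convergence both follow from one relative entropy inequality, obtained from Girsanov's theorem by freezing the value function in the Langevin dynamics. The argument uses neither the Fokker--Planck equation nor the Fisher information, and both the drift and the diffusion may be controlled. We allow the reward to be unbounded below, as it must be for the problem to have a finite value, and we state the regularity and concavity conditions that the original proof uses implicitly.
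\end{abstract}

\medskip\noindent\textbf{Keywords.} Hamilton-Jacobi-Bellman equation; Policy iteration; Relaxed control; Langevin dynamics; Relative entropy; Girsanov's theorem.

\medskip\noindent\textbf{MSC codes.} 93E20, 93E35, 60H10

\section{Introduction}

Dynamic programming reduces a stochastic control problem to a nonlinear Hamilton-Jacobi-Bellman (HJB) equation, which can seldom be solved explicitly. Policy iteration replaces this equation by a sequence of linear ones \cite{Puterman,JM,KSS}. For the entropy-regularized relaxed control problems of \cite{WZZ}, each new policy is the Gibbs distribution of the current Hamiltonian. Convergence of that scheme is proved in \cite{HWZ,MWZ,TWZ}, and for a general controlled diffusion coefficient on a finite horizon in \cite{DWYZ}.

Feng and Wang \cite{FW} made the iteration continuous. At each state the control follows a Langevin diffusion driven by the current Hamiltonian, while the value function evolves along with it. Their main theorem has three parts: the value improves \cite[Proposition 3.3]{FW}; the value and the policy converge to the optimal ones \cite[Lemma 3.7, Propositions 3.9 and 3.10]{FW}; and the convergence is exponential under monotonicity and concavity conditions \cite[Lemma 5.2, Proposition 5.3 and Corollary 5.4]{FW}. Their proof of improvement applies It\^o's formula to each coefficient and to the logarithm of the policy density, and then uses the Fokker--Planck equation and integration by parts to assemble a relative Fisher information. Convergence is approached through a second computation of this kind, after which the density and its normalizing constant are recovered from the logarithmic gradient. In \cite[Lemma 5]{FW2} the same authors shorten the improvement step by differentiating the value equation along the iteration, under further assumptions on smoothness and on the flux at infinity. Related Langevin schemes are analyzed in \cite{FSW} for classical controls, by synchronous coupling, and in \cite{ZGL} for Markov decision processes, by logarithmic Sobolev inequalities.

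This paper replaces these computations by one inequality, Lemma \ref{lem:key}. We freeze the value function in the Langevin dynamics over an interval of the iteration, and Girsanov's theorem bounds the cost of doing so in relative entropy. Over a short interval, the frozen dynamics cannot move away from its Gibbs distribution, and this gives policy improvement (Proposition \ref{prop:improve}). Over a long interval, it forgets its starting point, and this gives convergence (Proposition \ref{prop:policy}). Because the convergence holds in relative entropy, the HJB equation for the limit follows at once (Proposition \ref{prop:optimal}). No equation for the policy density and no functional inequality is needed for these three results.

The comparison of two Langevin processes by Girsanov's theorem is a familiar device in sampling \cite{Dalalyan,RRT}. The linear equation that we use for increments of the value is the usual one of policy iteration, and is a finite-difference form of the equation in \cite[Lemma 5]{FW2}. We keep from \cite{FW} the value dynamics, the use of Schauder estimates, and the Gr\"onwall and coupling arguments for the rate, which we only shorten.

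We obtain all three parts of the theorem, but the hypotheses of \cite{FW} require three adjustments. First, a bounded reward and a finite value, both assumed there, are incompatible. We replace boundedness by uniform integrability along the iteration (Remarks \ref{rem:bounded} and \ref{rem:compare}). Second, we state the bounds on which the dominated convergence, Schauder and verification steps of \cite{FW} rely. The main one is a local H\"older bound, uniform along the iteration, which we assume and do not derive from the data (Remark \ref{rem:compare}). Third, we state the concavity condition in the form in which \cite{FW} uses it, since the printed form does not imply the claimed estimate (Section \ref{sec:sign}). As in \cite[Section 3]{FW}, the existence of the iteration is assumed.

Section \ref{sec:problem} sets up the control problem and records two classical facts. Section \ref{sec:iteration} proves improvement, convergence and optimality. Section \ref{sec:rate} gives the exponential rate, and Section \ref{sec:examples} contains two examples concerning the hypotheses.

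\section{Relaxed Stochastic Control Problem}\label{sec:problem}

Fix $\beta,\lambda>0$. The reward $f(x,u)\in\R$, the drift $b(x,u)\in\R^d$ and the volatility $\sigma(x,u)\in\R^{d\times k}$ depend on a state $x\in\R^d$ and a control $u\in\R^n$. We write $a=\sigma\sigma^\top$, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor.

\begin{assumption}\label{ass:data}
(i) $f,b,a$ are $C^2$ in $u$, and Lipschitz in $x$ uniformly in $u$. The functions $b,a,\nabla_ub,\nabla_ua$ and the second $u$-derivatives of $f,b,a$ are bounded. (ii) $a\succeq cI$ for some $c>0$. (iii) $\int_{\R^n}e^{f(0,u)/\lambda}du<\infty$.
\end{assumption}

For a probability density $\mu$ on $\R^n$, let $\tilde b(x,\mu)$ and $\tilde a(x,\mu)$ be the $\mu$-averages of $b(x,\cdot)$ and $a(x,\cdot)$, and let $r(x,\mu)=\int(f(x,u)-\lambda\ln\mu(u))\mu(u)\,du$. An admissible control is a progressively measurable density-valued process $\pi$, together with a weak solution of
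\begin{equation}\label{eq:state}
dX_t=\tilde b(X_t,\pi_t)\,dt+\tilde a(X_t,\pi_t)^{1/2}dW_t,\qquad X_0=x.
\end{equation}
Its payoff is $J(x,\pi)=\E\int_0^\infty e^{-\beta t}r(X_t,\pi_t)\,dt$, and the value function is $V(x)=\sup_\pi J(x,\pi)$. If only strong solutions are allowed, everything below remains valid once the optimal feedback is assumed admissible, as it is in \cite[Proposition 3.10]{FW}. Since $b$ and $a$ are bounded, the Burkholder--Davis--Gundy inequality gives, uniformly over controls,
\begin{equation}\label{eq:moment}
\E\sup_{t\ge0}e^{-\beta t/2}(1+|X_t|)^m\le C_m(1+|x|)^m,\qquad m\ge1.
\end{equation}

\begin{remark}\label{rem:bounded}
Conditions (i) and (ii) are contained in \cite[Assumption 2.2]{FW}, and (iii) follows from the condition $V<\infty$ imposed there. Indeed, let $\mu_R$ be proportional to $e^{f(0,u)/\lambda}\mathbf 1_{\{|u|\le R\}}$. By \eqref{eq:moment}, the constant control $\mu_R$ earns at least
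\[
\frac\lambda\beta\ln\int_{|u|\le R}e^{f(0,u)/\lambda}du-C(1+|x|).
\]
In particular $V\equiv\infty$ whenever $f$ is bounded. The boundedness of $f$ required in \cite{FW} must therefore be dropped for the theorem to have content.
\end{remark}

For $z=(p,q)$, with $p\in\R^d$ and $q$ a symmetric $d\times d$ matrix, define the Hamiltonian and its Gibbs density by
\begin{gather*}
\bH(x,u,z)=f(x,u)+b(x,u)^\top p+\tfrac12\tr[a(x,u)q],\\
\Gamma(x,z)=\frac{e^{\bH(x,\cdot,z)/\lambda}}{Z(x,z)},\qquad Z(x,z)=\int_{\R^n}e^{\bH(x,u,z)/\lambda}du.
\end{gather*}
By Assumption \ref{ass:data}, $Z$ is finite and there is a constant $\Lambda$ such that
\begin{equation}\label{eq:lip}
|\nabla_u\bH(x,u,z)-\nabla_u\bH(x,u,z')|\le\Lambda|z-z'|.
\end{equation}
Let $D(\mu\|\nu)=\int\ln(d\mu/d\nu)\,d\mu\in[0,\infty]$ denote relative entropy. The definition of $\Gamma$ gives
\begin{equation}\label{eq:gibbs}
\begin{aligned}
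F(x,\mu,z)&:=r(x,\mu)+\tilde b(x,\mu)^\top p+\tfrac12\tr[\tilde a(x,\mu)q]\\
&\phantom{:}=\lambda\ln Z(x,z)-\lambda D\big(\mu\,\|\,\Gamma(x,z)\big).
\end{aligned}
\end{equation}
Taking $z=0$ shows that $r(x,\mu)\le C(1+|x|)$. Hence $J$ is well defined in $[-\infty,\infty)$, and $V(x)\le C(1+|x|)$. By \eqref{eq:gibbs}, the HJB equation $\beta v=\sup_\mu F(x,\mu,(v_x,v_{xx}))$ reads
\begin{equation}\label{eq:hjb}
\beta v(x)=\lambda\ln Z\big(x,(v_x,v_{xx})(x)\big).
\end{equation}

The first classical fact is the verification theorem.

\begin{lemma}\label{lem:verify}
If $v\in C^2(\R^d)$ has polynomial growth and solves \eqref{eq:hjb}, then $v=V$ and the feedback $x\mapsto\Gamma(x,(v_x,v_{xx})(x))$ is optimal.
\end{lemma}

\begin{proof}
For an admissible $\pi$, let $\theta_j=j\wedge\inf\{t:|X_t|\ge j\}$. It\^o's formula, \eqref{eq:gibbs} and \eqref{eq:hjb} give
\[
v(x)\ge\E\big[e^{-\beta\theta_j}v(X_{\theta_j})\big]+\E\int_0^{\theta_j}e^{-\beta t}r(X_t,\pi_t)\,dt.
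\]
Equality holds for the stated feedback, which is admissible because it makes the coefficients of \eqref{eq:state} bounded and continuous. As $j\to\infty$, the first term vanishes by \eqref{eq:moment}. The second tends to $J(x,\pi)$, by monotone convergence for the positive and negative parts of $r$.
\end{proof}

The second fact is the ergodicity of the \emph{frozen} Langevin dynamics, in which $x$ and $z$ are fixed and $B$ is an $n$-dimensional Brownian motion:
\begin{equation}\label{eq:frozen}
du_\tau=\nabla_u\bH(x,u_\tau,z)\,d\tau+\sqrt{2\lambda}\,dB_\tau.
\end{equation}

\begin{lemma}\label{lem:ergodic}
The density $\Gamma=\Gamma(x,z)$ is invariant for \eqref{eq:frozen}. The transition densities $p_T(u,u')$, $T\ge1$, are uniformly bounded, and converge to $\Gamma(u')$ locally uniformly in $(u,u')$ as $T\to\infty$.
\end{lemma}

\begin{proof}
The drift $\lambda\nabla\ln\Gamma$ is $C^1$ and globally Lipschitz. For such a drift, each $p_T$ exists and is continuous and bounded \cite[Theorem 1.2]{MPZ}. Moreover, $\Gamma$ is invariant and $\eta_T(u):=\|p_T(u,\cdot)-\Gamma\|_{L^1}\to0$ for every $u$ \cite[Theorem 2.1]{RT}. The function $\eta_T$ is nonincreasing in $T$ and, by Scheff\'e's lemma, continuous in $u$. It therefore tends to zero locally uniformly, by Dini's theorem. With $M=\sup p_1$, the Chapman--Kolmogorov equation gives $p_{T+1}\le M$ and $|p_{T+1}(u,u')-\Gamma(u')|\le M\eta_T(u)$.
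\end{proof}

\section{Policy and Value Iterations}\label{sec:iteration}

We now recall the iteration of \cite{FW}. Throughout, $z_\tau(x)=(v^\tau_x(x),v^\tau_{xx}(x))$.

\begin{definition}\label{def:iteration}
Given initial densities $\pi_0(x)$, the policy $\pi_\tau(x)$ is the density of $u^x_\tau$, where $u_0^x\sim\pi_0(x)$ is independent of $B$ and
\begin{equation}\label{eq:policy}
du^x_\tau=\nabla_u\bH(x,u^x_\tau,z_\tau(x))\,d\tau+\sqrt{2\lambda}\,dB_\tau.
\end{equation}
Set $\pi_\tau=\pi_0$ for $\tau<0$. For $\tau\in\R$, the value iterate is $v^\tau(x)=J(x,\rho^\tau)$, where $\rho^\tau$ is the feedback control $\rho^\tau_t=\pi_{\tau-t}(X^\tau_t)$ and $X^\tau$ is its state process.
\end{definition}

Thus $v^\tau=v^0$ for $\tau\le0$. The value of $\rho^\tau$ from time $t$ onward, denoted $v^\tau(t,x)$ in \cite{FW}, equals $v^{\tau-t}(x)$, so it suffices to treat $t=0$. We abbreviate $\tilde b,\tilde a,r$ evaluated at $(x,\pi_\tau(x))$ by $b_\tau(x),a_\tau(x),r_\tau(x)$, and put $\mathcal L_\tau w=b_\tau^\top w_x+\frac12\tr[a_\tau w_{xx}]$. Assumption \ref{ass:data} and the following one are in force throughout this section.

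\begin{assumption}\label{ass:finite}
(i) The iteration exists, $(\tau,x)\mapsto v^\tau(x)$ is $C^{1,2}$ on $[0,\infty)\times\R^d$, and $b_\tau,a_\tau,r_\tau$ are finite and continuous in $(\tau,x)$. (ii) $\E\int_0^\tau\sup_{s\le\tau}|z_s(X^\tau_t)|^2dt<\infty$ for every $\tau>0$ and every initial state.
\end{assumption}

\begin{lemma}\label{lem:dynamics}
For all $\tau\in\R$ and $x\in\R^d$,
\begin{equation}\label{eq:value}
\partial_\tau v^\tau+\beta v^\tau=r_\tau+\mathcal L_\tau v^\tau=F(x,\pi_\tau,z_\tau).
\end{equation}
\end{lemma}

\begin{proof}
A diffusion with bounded, continuous and uniformly elliptic coefficients is unique in law and Markov \cite[Theorem 7.2.1]{SV}. Hence
\[
e^{-\beta t}v^{\tau-t}(X^\tau_t)+\int_0^te^{-\beta s}r_{\tau-s}(X^\tau_s)\,ds
\]
is the conditional expectation of the total reward, and so a martingale. For $\tau\ne0$ and $t<|\tau|$, It\^o's formula gives its drift, which is continuous and must vanish. At $t=0$ this is \eqref{eq:value}. The case $\tau=0$ follows by continuity.
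\end{proof}

The next inequality is the main tool.

\begin{lemma}\label{lem:key}
Fix $x$ and $z$, and let $\Gamma$ and $p_T$ be as in Lemma \ref{lem:ergodic}. Omitting $x$ from the notation, we have for $0\le s<t$
\begin{equation}\label{eq:key}
D(\pi_t\|\Gamma)\le\min\Big\{D(\pi_s\|\Gamma),\ \E\ln^+\frac{p_{t-s}(u_s,u_t)}{\Gamma(u_t)}\Big\}+\frac{\Lambda^2}{4\lambda}\int_s^t|z_l-z|^2dl,
\end{equation}
where $u$ is the solution of \eqref{eq:policy}.
\end{lemma}

\begin{proof}
Call the last term $\varepsilon$. Run \eqref{eq:policy} and \eqref{eq:frozen} on $[s,t]$ from the same law $\pi_s$. By \eqref{eq:lip}, their drifts differ by at most $\Lambda|z_l-z|$, which is bounded on $[s,t]$. By Girsanov's theorem, the relative entropy of the first path law with respect to the second is at most $\varepsilon$. Relative entropy does not increase when passing to marginals. So the law $\mu$ of $(u_s,u_t)$ satisfies $D(\mu\|\nu)\le\varepsilon$, where $\nu(u,u')=\pi_s(u)p_{t-s}(u,u')$. For the same reason, if $\gamma(u,u')$ is a probability density with second marginal $\Gamma$ and $\nu\ll\gamma$, then
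\[
D(\pi_t\|\Gamma)\le D(\mu\|\gamma)=D(\mu\|\nu)+\E\ln\frac\nu\gamma(u_s,u_t).
\]
The choices $\gamma=\Gamma(u)p_{t-s}(u,u')$ and $\gamma=\pi_s(u)\Gamma(u')$ give the two bounds.
\end{proof}

The first bound, on short intervals, gives policy improvement.

\begin{proposition}[Policy improvement]\label{prop:improve}
For every $x$, the function $\tau\mapsto v^\tau(x)$ is nondecreasing.
\end{proposition}

\begin{proof}
Fix $\tau,h>0$. Put $w^s=v^s-v^{s-h}$ and
\[
\omega_h(y)=\sup\{|z_s(y)-z_l(y)|:\ s,l\le\tau,\ |s-l|\le h\}.
\]
Subtract \eqref{eq:value} at $s-h$ from \eqref{eq:value} at $s$, and use \eqref{eq:gibbs}. At any state $y$ and for $0<s\le\tau$, with $\Gamma=\Gamma(y,z_{s-h}(y))$, this gives
\begin{align*}
(\partial_s+\beta-\mathcal L_s)w^s&=F(y,\pi_s,z_{s-h})-F(y,\pi_{s-h},z_{s-h})\\
&=\lambda D(\pi_{s-h}\|\Gamma)-\lambda D(\pi_s\|\Gamma)\ \ge\ -\tfrac14\Lambda^2h\,\omega_h(y)^2.
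\end{align*}
The inequality is Lemma \ref{lem:key} on $[(s-h)^+,s]$, and the entropies are finite because $r_s$ and $r_{s-h}$ are. Now apply It\^o's formula to $e^{-\beta t}w^{\tau-t}(X^\tau_t)$ on $[0,\tau]$. The terminal value is zero since $w^0=0$, and the stochastic integral has mean zero by Assumption \ref{ass:finite}(ii). Therefore
\[
\frac{v^\tau(x)-v^{\tau-h}(x)}h\ge-\frac{\Lambda^2}4\,\E\int_0^\tau\omega_h(X^\tau_t)^2dt.
\]
As $h\downarrow0$, $\omega_h\to0$ pointwise and $\omega_h\le2\sup_{s\le\tau}|z_s|$. Dominated convergence yields $\partial_\tau v^\tau(x)\ge0$.
\end{proof}

For the limit $\tau\to\infty$ we add the following conditions, which hold for the rest of this section.

\begin{assumption}\label{ass:long}
(i) For some $\alpha\in(0,1)$, the $C^{0,\alpha}$ norms of $b_\tau,a_\tau,r_\tau$ on each ball are bounded uniformly in $\tau$. (ii) For each $x$, the family $\{f(x,u^x_\tau)\}_{\tau\ge0}$ is uniformly integrable. (iii) $v^0$ has polynomial growth.
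\end{assumption}

\begin{remark}\label{rem:compare}
Assumption \ref{ass:finite} corresponds to \cite[Assumption 3.2]{FW}. It asks for two space derivatives instead of four, and imposes nothing on $\nabla_u\ln\pi_\tau$. On the other hand, it states the continuity of the coefficients, and it places the supremum inside the expectation so that dominated convergence applies.

In Assumption \ref{ass:long}, condition (ii) is what remains of the boundedness of $f$. Condition (i) is not listed in \cite[Lemma 3.7]{FW}, but the proof there uses Schauder estimates with constants independent of $\tau$, and these constants depend on the norms in (i). Condition (iii) serves the verification step, which \cite{FW} omits. All three hold when the policies stay in the class $\mathcal D_M$ used for the iteration in \cite[Section 4]{FW}. That class imposes a uniform moment bound of order $2+\delta$, the bound $|\ln\pi_\tau|\le M(1+|u|^2)$, and a uniform H\"older bound on $x\mapsto\pi_\tau(x)$ in $L^1((1+|u|^2)du)$; note that $|f|\le C(1+|x|+|u|^2)$.
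\end{remark}

\begin{lemma}\label{lem:limit}
As $\tau\to\infty$, $v^\tau$ increases to a function $v^*\in C^2(\R^d)$ of polynomial growth. Moreover, $v^\tau\to v^*$ and $z_\tau\to z^*:=(v^*_x,v^*_{xx})$ locally uniformly.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:improve}, $v^\tau$ increases to a limit $v^*$ with $v^0\le v^*\le V\le C(1+|x|)$. We use the interior Schauder estimate for uniformly parabolic equations whose coefficients and source are H\"older continuous in space, with no modulus of continuity required in time \cite{Brandt,Lieberman}. Applied to \eqref{eq:value}, it states that for $\tau\ge1$
\[
\|v^\tau\|_{C^{2,\alpha}(\{|x|\le R\})}\le C_R\Big(1+\sup_{\tau-1\le s\le\tau,\ |x|\le2R}|v^s(x)|\Big),
\]
where $C_R$ depends only on $d,\alpha,\beta,c,R$ and the bound in Assumption \ref{ass:long}(i) on $\{|x|\le2R\}$. The right side is bounded in $\tau$. By the Arzel\`a--Ascoli theorem, $\{v^\tau\}_{\tau\ge1}$ is relatively compact in $C^2$ on each ball, and its only limit point as $\tau\to\infty$ is $v^*$.
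\end{proof}

The second bound of Lemma \ref{lem:key}, on long intervals, gives the convergence of the policy.

\begin{proposition}\label{prop:policy}
Let $\pi^*(x)=\Gamma(x,z^*(x))$. For every $x$, $D(\pi_\tau(x)\|\pi^*(x))\to0$ as $\tau\to\infty$. If in addition $\nabla_u\ln\pi_\tau(x)$ is bounded on balls uniformly in $\tau$, as in \cite[Assumption 3.8(ii)]{FW}, then the densities converge locally uniformly in $u$.
\end{proposition}

\begin{proof}
Fix $x$ and $T\ge1$, and apply Lemma \ref{lem:key} on $[\tau,\tau+T]$ with $z=z^*(x)$. By Lemma \ref{lem:limit}, the last term of \eqref{eq:key} vanishes as $\tau\to\infty$. Hence
\begin{equation}\label{eq:limsup}
\limsup_{\tau\to\infty}D(\pi_\tau\|\pi^*)\le\sup_{\tau\ge0}\E\,Y_{\tau,T},\qquad Y_{\tau,T}=\ln^+\frac{p_T(u_\tau,u_{\tau+T})}{\pi^*(u_{\tau+T})}.
\end{equation}
We show that the right side tends to zero as $T\to\infty$.

Since $\nabla^2_{uu}f$ is bounded, $f(x,\cdot)\ge f(x,u)-C$ on half of the unit ball around $u$. As $e^{f(x,\cdot)/\lambda}$ is integrable, $f(x,u)\to-\infty$ when $|u|\to\infty$. The laws $\pi_\tau$ are therefore tight, because $\sup_\tau\E|f(x,u_\tau)|<\infty$. By tightness and Lemma \ref{lem:ergodic}, $Y_{\tau,T}\to0$ in probability as $T\to\infty$, uniformly in $\tau$. The uniform bound on $p_T$ and the form of $\pi^*$ give
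\[
0\le Y_{\tau,T}\le C+|f(x,u_{\tau+T})|/\lambda,
\]
with $C$ independent of $\tau$ and $T$. So the variables $Y_{\tau,T}$ are uniformly integrable by Assumption \ref{ass:long}(ii), and the right side of \eqref{eq:limsup} tends to zero.

By Pinsker's inequality $\pi_\tau\to\pi^*$ in $L^1$, so $\ln\pi_\tau\to\ln\pi^*$ in measure on each ball. Under the additional condition these functions have a common Lipschitz constant on the ball, and hence converge uniformly there.
\end{proof}

\begin{proposition}[Optimality]\label{prop:optimal}
The limit $v^*$ solves \eqref{eq:hjb} and equals $V$, and the feedback $\pi^*$ is optimal. Moreover, $\partial_\tau v^\tau\to0$ locally uniformly.
\end{proposition}

\begin{proof}
By \eqref{eq:value} and \eqref{eq:gibbs},
\[
\partial_\tau v^\tau=\lambda\ln Z(x,z^*)-\beta v^\tau-\lambda D(\pi_\tau\|\pi^*)+\mathcal L_\tau(v^\tau-v^*).
\]
By Lemma \ref{lem:limit} and Proposition \ref{prop:policy}, the right side tends to $\lambda\ln Z(x,z^*)-\beta v^*$. This limit must be zero, because $v^\tau(x)$ is bounded in $\tau$. Thus $v^*$ solves \eqref{eq:hjb}, and Lemma \ref{lem:verify} applies. Finally, \eqref{eq:value}, Assumption \ref{ass:long}(i) and the Schauder bound show that $\{\partial_\tau v^\tau\}_{\tau\ge1}$ is equicontinuous on each ball, so its convergence to zero is locally uniform.
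\end{proof}

\section{Convergence Analysis}\label{sec:rate}

This section gives the rate and does not use Assumption \ref{ass:long} in any estimate. Let $(v^\tau,\pi_\tau)$ and $(\bar v^\tau,\bar\pi_\tau)$ be two solutions of \eqref{eq:policy} and \eqref{eq:value} for $\tau\ge0$, with arbitrary initial policies and initial values $v^0,\bar v^0\in C^2$. Write $g^\tau(x)=F(x,\pi_\tau(x),z_\tau(x))$, and define $\bar g^\tau$ likewise. For $j=0,1,2$, the following conditions are (MC I), (MC II) and (MC III) of \cite{FW}.

\begin{assumption}[Monotonicity condition $(\mathrm M_j)$]\label{ass:mc}
The $x$-derivatives of $g^\tau$ and $\bar g^\tau$ up to order $j$ exist and are continuous in $(\tau,x)$, and
\[
\big\langle\nabla_x^j(g^\tau-\bar g^\tau),\,\nabla^j_x(v^\tau-\bar v^\tau)\big\rangle\le0\qquad\text{for all }\tau\ge0,\ x\in\R^d.
\]
\end{assumption}

\begin{lemma}\label{lem:rate}
Under $(\mathrm M_j)$, $|\nabla_x^j(v^\tau-\bar v^\tau)(x)|^2\le e^{-2\beta\tau}|\nabla^j_x(v^0-\bar v^0)(x)|^2$.
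\end{lemma}

\begin{proof}
By \eqref{eq:value}, $y_\tau=e^{\beta\tau}\nabla_x^j(v^\tau-\bar v^\tau)(x)$ has derivative $e^{\beta\tau}\nabla^j_x(g^\tau-\bar g^\tau)(x)$. So $(\mathrm M_j)$ says that $|y_\tau|^2$ is nonincreasing.
\end{proof}

Let $\mathcal W_2$ denote the $2$-Wasserstein distance.

\begin{proposition}\label{prop:rate}
Assume $(\mathrm M_1)$ and $(\mathrm M_2)$, and fix $x$. Suppose that $\sigma(x,\cdot)$ is $C^1$, that $|\nabla_ub|^2$, $|\sigma|^2$ and $|\nabla_u\sigma|^2$ are at most $L$ at $x$, and that for some $\kappa,\varepsilon>0$ with $\kappa\neq\beta$,
\begin{equation}\label{eq:concave}
\nabla^2_{uu}\bH(x,u,z_\tau(x))\preceq-(\kappa+\varepsilon)I\qquad\text{for all }u\in\R^n,\ \tau\ge0.
\end{equation}
Then, for every coupling $(u_0,\bar u_0)$ of $\pi_0(x)$ and $\bar\pi_0(x)$,
\begin{equation}\label{eq:rate}
\mathcal W_2^2(\pi_\tau(x),\bar\pi_\tau(x))\le e^{-2\kappa\tau}\E|u_0-\bar u_0|^2+\frac{e^{-2\beta\tau}-e^{-2\kappa\tau}}{2(\kappa-\beta)}\,C_0,
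\end{equation}
where $C_0=\frac L\varepsilon\big(|v^0_x-\bar v^0_x|^2+L|v^0_{xx}-\bar v^0_{xx}|^2\big)(x)$.
\end{proposition}

\begin{proof}
For symmetric $q$ we have $\frac12\nabla_u\tr[aq]=\sum_{i,l}(q\sigma)_{il}\nabla_u\sigma_{il}$, whose norm is at most $L|q|$. Hence
\[
|\nabla_u\bH(x,u,z_\tau)-\nabla_u\bH(x,u,\bar z_\tau)|\le\sqrt L\,|v^\tau_x-\bar v^\tau_x|+L|v^\tau_{xx}-\bar v^\tau_{xx}|.
\]
Drive both control processes by the same Brownian motion, and put $\Delta_\tau=u_\tau-\bar u_\tau$. By \eqref{eq:concave}, Young's inequality and Lemma \ref{lem:rate},
\begin{align*}
\frac d{d\tau}|\Delta_\tau|^2&\le-2(\kappa+\varepsilon)|\Delta_\tau|^2+2|\Delta_\tau|\big(\sqrt L\,|v^\tau_x-\bar v^\tau_x|+L|v^\tau_{xx}-\bar v^\tau_{xx}|\big)\\
&\le-2\kappa|\Delta_\tau|^2+C_0e^{-2\beta\tau}.
\end{align*}
Integrating and taking expectations gives \eqref{eq:rate}.
\end{proof}

With $\varepsilon=(n+n^2)\overline\varepsilon(x)$, condition \eqref{eq:concave} is the concavity that the proof of \cite[Proposition 5.3]{FW} draws from its matrix inequality, and \eqref{eq:rate} is the estimate stated there.

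\begin{corollary}\label{cor:rate}
Let $v^*$ be any $C^2$ solution of \eqref{eq:hjb} with polynomial growth, such as the one in Proposition \ref{prop:optimal}, and let $\pi^*$ be its Gibbs feedback. The constant pair $(v^*,\pi^*)$ is an iteration started from the optimal policy $\pi^*$. If the hypotheses of Proposition \ref{prop:rate} hold with $(\bar v^\tau,\bar\pi_\tau)=(v^*,\pi^*)$, then
\[
\mathcal W_2^2(\pi_\tau(x),\pi^*(x))\le\Big(\mathcal W_2^2(\pi_0(x),\pi^*(x))+\frac{C_0}{2|\kappa-\beta|}\Big)e^{-2\min(\kappa,\beta)\tau}.
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:verify}, $v^*=V=J(\cdot,\pi^*)$. By Lemma \ref{lem:ergodic}, $\pi^*(x)$ is invariant for \eqref{eq:policy} when $v^\tau\equiv v^*$. Now apply \eqref{eq:rate} with an optimal initial coupling.
\end{proof}

Every iteration that starts from $\pi^*$ and satisfies Assumption \ref{ass:finite} is this constant one, since Proposition \ref{prop:improve} gives $V=v^0\le v^\tau\le V$.

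\begin{remark}\label{rem:mc}
The monotonicity condition is very restrictive when both solutions are initialized as in Definition \ref{def:iteration}. In that case \eqref{eq:value} gives $g^0=\beta v^0$ and $\bar g^0=\beta\bar v^0$, so $(\mathrm M_j)$ at $\tau=0$ forces $\nabla_x^jv^0=\nabla_x^j\bar v^0$. Under $(\mathrm M_1)$ and $(\mathrm M_2)$ we then have $C_0=0$ and $z_\tau=\bar z_\tau$ for all $\tau$. The results of Section \ref{sec:iteration} do not use this condition.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A model satisfying the assumptions}

Let $b$ and $\sigma$ satisfy Assumption \ref{ass:data}, with $\nabla_u\sigma$ bounded and continuous, and let $\varphi\in C^3_b(\R^d)$. As in \cite[Section 6.2]{FW}, we build the reward from the desired solution:
\[
f(x,u)=-\tfrac12|u|^2+\beta\varphi(x)-b(x,u)^\top\varphi_x(x)-\tfrac12\tr[a(x,u)\varphi_{xx}(x)].
\]
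Let $\pi_\tau$ be the law of the Ornstein--Uhlenbeck process $du_\tau=-u_\tau d\tau+\sqrt{2\lambda}\,dB_\tau$, started from a nondegenerate Gaussian law that does not depend on $x$. Then $\ell_\tau=\int(-\frac12|u|^2-\lambda\ln\pi_\tau)\pi_\tau\,du$ is bounded and continuous, and $r_\tau=\ell_\tau+(\beta-\mathcal L_\tau)\varphi$. It\^o's formula gives
\[
v^\tau=\varphi+\int_0^\infty e^{-\beta t}\ell_{\tau-t}\,dt,\qquad\text{so that}\qquad\bH(x,u,z_\tau(x))=\beta\varphi(x)-\tfrac12|u|^2.
\]
Hence $(v^\tau,\pi_\tau)$ is an iteration, and it satisfies Assumptions \ref{ass:data}, \ref{ass:finite} and \ref{ass:long}. Condition \eqref{eq:concave} holds with $\kappa+\varepsilon=1$, and $(\mathrm M_1)$ and $(\mathrm M_2)$ hold with equality against the optimal pair. The hypotheses are therefore consistent, with both the drift and the diffusion controlled.

\subsection{The form of the concavity condition}\label{sec:sign}

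The matrix inequality in \cite[Proposition 5.3]{FW} replaces the derivatives of $v^\tau$ in $\nabla^2_{uu}\bH$ by an upper bound $L$, regardless of signs. For $d=n=1$ and $\sigma=1$ it reads $f_{uu}+Lb_{uu}+2\overline\varepsilon\le-\kappa$. Read literally, it does not imply \eqref{eq:rate}.

To see this, take $b(u)=\frac14\cos4u$, $f(u)=-u^2-b(u)$ and $\beta\neq1$. The inequality holds with $L=\kappa=1$ and $\overline\varepsilon=\frac12$. Start two iterations from $\mathcal N(m,s^2)$ and $\mathcal N(-m,s^2)$, coupled so that $u_0-\bar u_0=2m$. Nothing depends on $x$, so $(\mathrm M_1)$ and $(\mathrm M_2)$ hold and $C_0=0$. Estimate \eqref{eq:rate} would give $\mathcal W_2(\pi_\tau,\bar\pi_\tau)\le2me^{-\tau}$. But for small $m,s>0$,
\[
\frac d{d\tau}\E u_\tau\Big|_{\tau=0}=-2m+e^{-8s^2}\sin4m>0,
\]
and by symmetry $\mathcal W_2(\pi_\tau,\bar\pi_\tau)\ge2\E u_\tau>2m$ for small $\tau>0$.

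The qualitative statement of \cite[Corollary 5.4]{FW} does survive the literal reading. In its setting, Remark \ref{rem:mc} shows that \eqref{eq:policy} is the frozen dynamics with invariant law $\pi^*(x)$. The term quadratic in $\nabla_u\sigma$ in the matrix inequality is positive semidefinite, so $f+L\sum_ib_i+L^2\sum_{j,l}\sigma_{jl}$ is strongly concave in $u$. Thus $\ln\pi^*(x)$ is a bounded perturbation of a strongly concave function. Such a law satisfies a logarithmic Sobolev inequality, and its Langevin dynamics converges exponentially, in relative entropy and in $\mathcal W_2$, from every initial law of finite relative entropy \cite[Chapters 5 and 9]{BGL}.

\end{document}
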